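# Least Oscillation of α-Dense Curves in a Planar Convex Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricting an objective function to an α-dense curve removes variables but creates local extrema. We measure this cost by the lap number λ of the curve, the largest number of monotone pieces of a linear function along it. We prove that every continuous curve that is α-dense in a planar convex body of inradius r satisfies αλ ≥ r. The bound is attained in rectangles, and up to an additive constant in λ in every planar convex body. More generally, the area left uncovered is at least that of the inner parallel body at distance αλ, and this is asymptotically sharp. It follows that the density guaranteed by Yahyaoui and Ammar for their Lissajous curve in the square can be improved, at equal lap number, by a factor tending to 2π and by no more.

**Subject Areas**

Numerical Mathematics, Convex Geometry

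**Keywords**

Global Optimization, α-Dense Curves, Holderian Functions, Alienor Method, Plank Theorem

## 1. Introduction

The Alienor method optimizes a function of several variables along a curve passing within α of every feasible point [1] [2] [3]. As with space-filling curves [4], even a linear objective then acquires many local maxima. We ask how many of them are unavoidable.

Yahyaoui and Ammar [1] build their reduction from the planar curve $(a\sin pt,\ a\sin (p+1)t)$, with $p$ even. They show that it is α-dense in $[-a,a]^2$ for $\alpha=a\sin(\pi/p)$. A linear function has at most $2p+2$ monotone pieces along this curve. In general, let λ be the largest number of such pieces.

For an arbitrary curve, the standard lower bound uses area. By Cauchy's formula, a curve in a convex body $K$ has length at most $\lambda\operatorname{per}(K)/2$. So α-density forces $|K|\le\alpha\lambda\operatorname{per}(K)+\pi\alpha^2$. For a square, a disc or a triangle of inradius $r$, this gives only $\alpha\lambda\ge r/2-o(1)$.

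Sharp constants are known for special sets. Bang [5] treated unions of lines, and Balitskiy [6] treated certain thickened fans called multi-planks. Glazyrin, Karasev and Polyanskii [7] proved that a ball of radius $r$ contains a point at distance at least $r/d$ from the zero set of any nonzero polynomial of degree $d$. This already gives $\alpha\ge r/(2q)$ for trigonometric curves of degree $q$. Bakaev and Polyanskii [8] determined the largest area of a planar convex body that straight planks of given total width can cover.

In this paper we prove $\alpha\lambda\ge r$ for every continuous planar curve, together with a bound on the uncovered area, and we construct curves showing that both are sharp. To our knowledge, neither bound was known for general curves.

Our main tool is an explicit convex function that has a crease along the curve and whose slopes are controlled by the laps alone. The qualitative fact that graphs of differences of convex functions lie in singular sets of convex functions goes back to Zajíček [9]. Once this function is available, we use Bang's maximization argument, in a form dual to that of [6]. The comparison of the uncovered area with a Minkowski difference parallels the one made for planks in [8].

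Section 2 constructs the convex function and proves a covering theorem. Section 3 applies it to α-dense curves and gives the optimal curves. Section 4 draws the consequences for Holderian functions, and Section 5 compares the constants. All our results concern two variables.

## 2. Convex Potential of a Planar Curve

We write $B$ for the closed unit disc, $S^1$ for its boundary with arc length measure $du$, and $|E|$ for the area of $E$. We set

$$K\ominus Z=\{t:\ t+Z\subset K\},\qquad K_s=K\ominus sB .$$

For convex $K$, the set $K_s$ is the inner parallel body at distance $s$.

### 2.1. Lap Number

A *curve* is a nonconstant continuous map $h$ into $\mathbb R^2$, defined on a compact interval (open curve) or on a circle (closed curve).

***Definition* 1.** For $u\in S^1$, let $m_h(u)$ be the supremum of the integers $m$ for which there are $t_0<\dots<t_m$ such that the increments $u\cdot h(t_i)-u\cdot h(t_{i-1})$ are nonzero and alternate in sign. For a closed curve, $m$ must be even and the points go once round the circle, with $t_m=t_0$. The *lap number* of $h$ is

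$$\lambda(h)=\sup_{u\in S^1} m_h(u).$$

When $u\cdot h$ is nonconstant and piecewise monotone, $m_h(u)$ is the number of its monotone pieces, or laps. It then has at least $m_h(u)/2$ local maxima. The function $m_h$ is even and lower semicontinuous. For closed curves, $m_h/2$ is Milnor's crookedness [10], and its maximum is the quantity behind Kuiper's superbridge index [11].

***Definition* 2.** If $\lambda(h)<\infty$, let $Z(h)$ be the compact convex set with support function

$$H(v)=\frac14\int_{S^1}m_h(u)\,|\det(u,v)|\,du .$$

Since $\int_{S^1}|\det(u,v)|\,du=4|v|$, we have

$$Z(h)\subset\lambda(h)B. \tag{1}$$

### 2.2. Potential of a Polygon

Polygons may be open or closed, and may cross or retrace themselves.

***Proposition* 1.** For every polygon $h$, there is a convex function φ on $\mathbb R^2$, with finitely many affine pieces, such that:

(i) the subdifferential $\partial\varphi(z)$ has diameter at least 2 at all but finitely many points $z$ of $h$;

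(ii) $\partial\varphi(x)\subset Z(h)$ for every $x\in\mathbb R^2$.

**Proof.** Let the edges be $e_j=[P_{j-1},P_j]$, $1\le j\le N$, with unit directions $\tau_j$. After merging edges, we may assume that consecutive directions differ. For a closed polygon, indices are taken modulo $N$.

*Construction.* At a corner $P_j$, consider the open arc

$$A_j=\{u\in S^1:\ u\cdot\tau_j>0>u\cdot\tau_{j+1}\}.$$

Its length is the exterior angle at $P_j$. Its two ends $\nu_j$, $\nu_j'$ satisfy

$$\nu_j\cdot\tau_j=\nu_j'\cdot\tau_{j+1}=0,\qquad \nu_j\cdot\tau_{j+1}\le0\le\nu_j'\cdot\tau_j. \tag{2}$$

If $\tau_{j+1}=-\tau_j$, then $A_j$ is a half-circle and $\nu_j'=-\nu_j$. Set $L_j(x)=\nu_j\cdot(x-P_j)$ and $L_j'(x)=\nu_j'\cdot(x-P_j)$. With $s^+=\max(s,0)$, define

$$\psi_j=\left|L_j^+-(L_j')^+\right|=2\max(0,L_j,L_j')-L_j^+-(L_j')^+ . \tag{3}$$

For an open polygon, let $\psi_0$ and $\psi_N$ be half the distance to the lines of $e_1$ and $e_N$ respectively. Put $\varphi=\sum_j\psi_j$.

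*Convexity and (i).* Choose finitely many lines, including those of the edges, such that all the functions in (3), and the end terms, are affine on each cell of the arrangement. Call a point *regular* if it lies on exactly one of these lines and is not a vertex $P_j$.

Let $g$ be continuous and affine on each cell. At a regular point $z$, let $n$ be a unit normal to the line through $z$, and define the *crease*

$$c_g(z)=g'(z;n)+g'(z;-n).$$

The crease is linear in $g$, and the gradient of $g$ jumps by $c_g(z)\,n$ across the line.

For an edge $e$ with endpoint $P$, let $\chi_{e,P}$ equal $+1$ on the half-line from $P$ that contains $e$, $-1$ on the opposite half-line, and $0$ off the line of $e$.

The convex function $\max(0,L_j,L_j')$ has nonnegative creases. By (2), it vanishes on the half-line $P_j-s\tau_j$, $s>0$. Since it dominates $L_j^+$, its crease there is at least 1. The same holds on the half-line $P_j+s\tau_{j+1}$. If these half-lines coincide, the function is $|L_j|$ and its crease is 2.

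The functions $L_j^+$ and $(L_j')^+$ have crease 1 along the whole lines of $e_j$ and $e_{j+1}$ respectively, and crease 0 elsewhere. Hence (3) gives

$$c_{\psi_j}\ge\chi_{e_j,P_j}+\chi_{e_{j+1},P_j}.$$

For the end terms, $c_{\psi_0}\ge\chi_{e_1,P_0}$ and $c_{\psi_N}\ge\chi_{e_N,P_N}$.

At regular points, $\chi_{e_j,P_{j-1}}+\chi_{e_j,P_j}$ equals 2 on $e_j$ and 0 elsewhere. Summing, we obtain

$$c_\varphi\ge2\sum_{j=1}^N 1_{e_j}\ge0 .$$

So φ is convex along every line that meets the arrangement transversally and only at regular points. Such lines are dense, so φ is convex. The same inequality proves (i).

*Proof of (ii).* Fix $v\in\mathbb R^2$. Every subgradient ξ of φ satisfies

$$\xi\cdot v\le R(v):=\lim_{s\to+\infty}\varphi(sv)/s .$$

Along $S^1$, the derivative of $u\mapsto(u\cdot v)^+$ has absolute value

$$W(u)=1_{\{u\cdot v>0\}}\,|\det(u,v)|$$

almost everywhere. The contribution of a corner to $R(v)$ is therefore

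$$\left|(\nu_j\cdot v)^+-(\nu_j'\cdot v)^+\right|\le\int_{A_j}W\,du .$$

For an open polygon, set $A_0=\{u:u\cdot\tau_1<0\}$ and $A_N=\{u:u\cdot\tau_N>0\}$. The ends of $A_0$ are the unit normals $\pm n$ to $e_1$. So $\psi_0$ contributes

$$\tfrac12|n\cdot v|=\tfrac12\left|(n\cdot v)^+-(-n\cdot v)^+\right|\le\tfrac12\int_{A_0}W\,du,$$

and likewise for $\psi_N$.

Suppose $u$ is not orthogonal to any edge. Then $u\in A_j$ exactly when $u\cdot h$ has a local maximum at $P_j$. Each lap has one upper end. A maximum at a corner is the upper end of two laps, and a maximum at an endpoint is the upper end of one. Thus

$$\sum_{\text{corners}}1_{A_j}(u)+\tfrac12\sum_{\text{endpoints}}1_{A_j}(u)=\tfrac12\,m_h(u). \tag{4}$$

As $m_h$ is even, $R(v)\le\frac12\int m_hW\,du=H(v)$. This holds for every $v$, so $\xi\in Z(h)$. ∎

### 2.3. Covering Theorem

The next statement is Bang's argument written for a convex function.

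***Proposition* 2.** Let Φ be convex and Lipschitz on $\mathbb R^2$, let $t\in\mathbb R^2$, and let $x$ maximize $\Phi(y)-\frac12|y-t|^2$. Then $\partial\Phi(x)=\{x-t\}$, and

$$\operatorname{diam}\partial\Phi(z)\le2|z-x|\qquad\text{for all } z\in\mathbb R^2 .$$

**Proof.** The function $G(y)=\Phi(y)-\Phi(x)-(x-t)\cdot(y-x)$ is convex and vanishes at $x$. By the choice of $x$,

$$G(y)\le\tfrac12|y-x|^2 .$$

Hence its only subgradient at $x$ is 0, and $G\ge0$. If $\xi\in\partial G(z)$, then

$$\tfrac12|\xi|^2\ge G(x+\xi)\ge G(z)+\xi\cdot(x+\xi-z)\ge|\xi|^2-\xi\cdot(z-x).$$

This means $|\xi-(z-x)|\le|z-x|$. So $\partial G(z)$, a translate of $\partial\Phi(z)$, lies in a disc of radius $|z-x|$. ∎

***Theorem* 1.** Let $h_1,\dots,h_l$ be planar curves with finite lap numbers, and let $\alpha_1,\dots,\alpha_l>0$. Set

$$Z=\sum_i\alpha_iZ(h_i),\qquad U=\{x:\ \operatorname{dist}(x,h_i)\ge\alpha_i\ \text{ for all } i\}.$$

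Then every translate of $Z$ meets $U$. Moreover, for every compact set $K$,

$$|K\cap U|\ge|K\ominus Z| .$$

**Proof.** Suppose first that the curves are polygons. Let $\varphi_i$ be given by Proposition 1 and put $\Phi=\sum_i\alpha_i\varphi_i$. Given $t$, choose $x$ as in Proposition 2. Then $x-t\in\partial\Phi(x)\subset Z$. For all but finitely many points $z$ of $h_i$,

$$2\alpha_i\le\operatorname{diam}\partial\Phi(z)\le2|z-x| .$$

By continuity, $\operatorname{dist}(x,h_i)\ge\alpha_i$. So $x\in(t+Z)\cap U$.

Let $\xi_1,\dots,\xi_M$ be the distinct gradients of the affine pieces of Φ. The Borel sets

$$E_j=\{x\in K\cap U:\ \partial\Phi(x)=\{\xi_j\}\}$$

are disjoint. If $t\in K\ominus Z$, the point $x$ found above belongs to some $E_j$, and $t=x-\xi_j$. Hence $K\ominus Z\subset\bigcup_j(E_j-\xi_j)$, and

$$|K\ominus Z|\le\sum_j|E_j|\le|K\cap U| .$$

For general curves, inscribe in each $h_i$ a polygon $\tilde h_i$ at Hausdorff distance at most δ from it. If $u$ is not orthogonal to an edge, the laps of $u\cdot\tilde h_i$ end at vertices, which are points of $h_i$ taken in order. Therefore $m_{\tilde h_i}\le m_{h_i}$ almost everywhere, and $Z(\tilde h_i)\subset Z(h_i)$.

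Both conclusions thus hold with $U$ replaced by the closed set

$$U^\delta=\{x:\ \operatorname{dist}(x,h_i)\ge\alpha_i-\delta\ \text{ for all } i\}.$$

These sets decrease to $U$ as $\delta\downarrow0$. Compactness gives the first conclusion, and continuity of area gives the second. ∎

***Remark* 1.** A segment has $Z(h)=B$, so Theorem 1 contains the plank theorem for the disc. A closed convex curve has $Z(h)=2B$. So if the $\alpha_i$-neighbourhoods of finitely many closed convex curves cover a disc of radius $r$, then $\sum_i2\alpha_i\ge r$. Concentric circles give equality.

## 3. α-Dense Curves

From now on, $K$ is a compact convex subset of $\mathbb R^2$ with inradius $r>0$.

***Definition* 3.** A curve $h$ is *α-dense in $K$* if $\operatorname{dist}(x,h)\le\alpha$ for all $x\in K$. The least such α is denoted by $\rho(h)$. The uncovered area is

$$\mathcal U(h,\alpha)=\left|\{x\in K:\ \operatorname{dist}(x,h)>\alpha\}\right| .$$

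Our lower bounds allow the curve to leave $K$. The curves we construct stay in $K$.

### 3.1. Lower Bound

***Theorem* 2.** Every planar curve $h$ with finite lap number λ satisfies

$$\rho(h)\ge\frac r\lambda,\qquad\text{and}\qquad \mathcal U(h,\alpha)\ge|K_{\alpha\lambda}|\quad\text{for all }\alpha>0 .$$

**Proof.** By (1), $K$ contains a translate of $(r/\lambda)Z(h)$. By Theorem 1, this translate contains a point at distance at least $r/\lambda$ from $h$.

For $\alpha'>\alpha$, Theorem 1 and (1) give $\mathcal U(h,\alpha)\ge|K_{\alpha'\lambda}|$. As $\alpha'\downarrow\alpha$, the sets $K_{\alpha'\lambda}$ increase to a set containing the interior of the convex set $K_{\alpha\lambda}$. ∎

### 3.2. Optimal Curves

#### 3.2.1. Rectangular Case

***Theorem* 3.** Let $K=[-b,b]\times[-a,a]$ with $b\ge a>0$. For every integer $m\ge1$,

$$\min\{\rho(h):\ \lambda(h)\le m\}=\frac am .$$

**Proof.** The lower bound is Theorem 2. For the upper bound, take the $m$ horizontal chords at heights $-a+(2j-1)a/m$, $1\le j\le m$. Traverse them from bottom to top in alternating directions, and join them along the vertical sides. This curve is $(a/m)$-dense.

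To count laps, we may assume $u_2\ge0$. Then $u\cdot h$ is nondecreasing on each vertical join, and on one of the two chords adjacent to that join. So $u\cdot h$ splits into $m$ monotone pieces. ∎

#### 3.2.2. General Convex Case

For a general body we use a spiral, completed by a bounded number of chords.

***Proposition* 3.** Let $Q\supset K$ be a convex polygon. There is a constant $C(Q)$ with the following property. For every $\alpha>0$ and every integer $N\ge0$ with $2N\alpha\le r$, some open curve $h$ in $K$ contains $\partial K$, passes within α of every point of $K\setminus Q_{2N\alpha}$, and satisfies

$$\lambda(h)\le2N+C(Q).$$

**Proof.** Place the origin at the centre of a largest disc in $K$, and let $e(\theta)=(\cos\theta,\sin\theta)$. Write

$$Q=\{x:\ D_i(x)\ge0\ \text{ for all } i\},\qquad D_i(x)=c_i-n_i\cdot x,$$

where $n_i=e(\theta_i)$, the angles $\theta_i\in[0,2\pi)$ are distinct, and $c_i\ge r$. For $1\le l\le N$, set $d_l=(2l-1)\alpha<r$ and

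$$g_{i,l}(\theta)=\begin{cases}\dfrac{\cos(\theta-\theta_i)}{c_i-d_l}&\text{if }|\theta-\theta_i-2\pi l|\le\pi/2,\\[2mm]0&\text{otherwise.}\end{cases}$$

Let $g_K(\theta)$ be the gauge of $K$ at $e(\theta)$, and let $g$ be the maximum of $g_K$ and all the $g_{i,l}$. The spiral

$$S(\theta)=e(\theta)/g(\theta),\qquad0\le\theta\le2\pi(N+2),$$

lies in $K$.

*Laps of the spiral.* Let $J$ be an interval of length π. On $J$, each $g_{i,l}$ is either identically zero or equal to $(\cos(\theta-\theta_i))^+/(c_i-d_l)$. Hence the sector

$$\{s\,e(\theta):\ \theta\in J,\ 0\le s\le1/g(\theta)\}$$

is an intersection of $K$ with half-planes, and is convex.

Suppose $u\cdot e(\theta)\ge0$ on $J$, and take $\theta'<\theta<\theta''$ in the interior of $J$. The chord $[S(\theta'),S(\theta'')]$ meets the segment $[0,S(\theta)]$, so

$$u\cdot S(\theta)\ge\min\big(u\cdot S(\theta'),\,u\cdot S(\theta'')\big).$$

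Thus $u\cdot S$ is nondecreasing and then nonincreasing on $J$. On the next interval of length π, the order is reversed. At most $2N+5$ such intervals cover the parameter range, so $\lambda(S)\le2N+6$.

*Covering.* Let $x\in K\setminus Q_{2N\alpha}$, and choose $i$ minimizing $D_i(x)$. Then $0\le D_i(x)<2N\alpha$, so $|D_i(x)-d_l|\le\alpha$ for some $l\le N$. Let $y$ be the orthogonal projection of $x$ on the line $D_i=d_l$. Then $|x-y|\le\alpha$, and there are three cases.

1) Suppose $y\notin K$. Then $x$ is within α of $\partial K$.

2) Suppose $y\in K$ and $D_j(y)\ge d_l+2\alpha$ for all $j\ne i$. Since $n_i\cdot y=c_i-d_l>0$, we can write $y=s\,e(\theta)$ with $|\theta-\theta_i-2\pi l|<\pi/2$ and $s\,g_{i,l}(\theta)=1$. If another function $g_{j,l'}$ is positive at θ, then

$$|\theta_j+2\pi l'-\theta_i-2\pi l|<\pi .$$

This forces $j\ne i$ and $l'\le l+1$. So $D_j(y)\ge d_{l'}$, which means $s\,g_{j,l'}(\theta)\le1$. Also $s\,g_K(\theta)\le1$. Hence $y=S(\theta)$.

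3) Suppose $D_j(y)<d_l+2\alpha$ for some $j\ne i$. Since $D_j-D_i$ is 2-Lipschitz,

$$0\le D_j(x)-D_i(x)\le4\alpha .$$

These inequalities define a strip of width $4\alpha/|n_i-n_j|$. It is covered by the α-neighbourhoods of $\lceil2/|n_i-n_j|\rceil$ lines.

The total number of lines needed in case 3 depends only on $Q$. A point of $K$ within α of a line is within α either of the chord cut out by that line or of $\partial K$.

We now append to $S$ one turn of $\partial K$ and all these chords, joining successive pieces by segments. The turn of $\partial K$ adds at most three laps, and each segment adds at most one. The resulting curve has the required properties. ∎

***Theorem* 4.** For every planar convex body $K$, both bounds of Theorem 2 are sharp in the following sense.

(i) There is a constant $C(K)$ such that, for all $\alpha>0$,

$$\frac r\alpha\le\min\{\lambda(h):\ h\text{ is α-dense in }K\}\le\frac r\alpha+C(K).$$

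(ii) For every fixed $s\in(0,r)$,

$$\lim_{\alpha\to0}\ \inf\{\mathcal U(h,\alpha):\ \alpha\lambda(h)\le s\}=|K_s| .$$

**Proof.** The lower bounds follow from Theorem 2.

(i) A largest disc in $K$ touches $\partial K$ either at two opposite points, or at three points whose convex hull contains its centre in the interior. The supporting lines at these points bound a strip or a triangle. So $K$ lies in a rectangle or a triangle $Q$ of inradius $r$.

Apply Proposition 3 with $N=\lfloor r/(2\alpha)\rfloor$. The remaining set $Q_{2N\alpha}$ is a possibly degenerate rectangle or triangle, of inradius $r-2N\alpha<2\alpha$. Its width is at most three times its inradius, so the α-neighbourhoods of three lines cover it. Appending the corresponding chords of $K$ adds at most six laps.

(ii) Take polygons $Q^{(j)}$ decreasing to $K$. Then $Q^{(j)}_s$ decreases to $K_s$. For fixed $Q=Q^{(j)}$ and small α, apply Proposition 3 with

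$$N=\left\lfloor\tfrac12\big(s/\alpha-C(Q)\big)\right\rfloor .$$

We obtain $\alpha\lambda(h)\le s$ and $\mathcal U(h,\alpha)\le|Q_{2N\alpha}|$. As $\alpha\to0$, the number $2N\alpha$ tends to $s$ from below, so $|Q_{2N\alpha}|\to|Q_s|$. Finally let $j\to\infty$. ∎

### 3.3. Total Curvature

The total curvature $\kappa(h)$ of a closed curve is the supremum, over inscribed polygons, of the sum of the exterior angles [10].

Starting from a rook's path through every square of a chessboard, Tabachnikov [12] was led to the inequality

$$\operatorname{length}(h)\le\kappa(h)\operatorname{per}(K)/(2\pi)$$

for closed curves in $K$. It was proved by Lagarias and Richardson [13]. Combined with the area estimate, it gives $\alpha\kappa\ge\pi r/2-o(1)$ for α-dense closed curves in a square, a disc or a triangle. Theorem 1 improves this in all three cases.

***Corollary* 1.** Let $w\ge2r$ be the minimal width of $K$. The infimum $\kappa_K(\alpha)$ of the total curvatures of closed curves that are α-dense in $K$ satisfies

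$$\frac w\alpha\le\kappa_K(\alpha)\le\frac{\pi r}\alpha+C'(K),$$

where $C'(K)$ does not depend on α.

**Proof.** For a closed polygon, (4) gives $\kappa=\frac12\int m_h\,du$. By Definition 2, $Z(h)$ is then a limit of Minkowski sums of segments of total length κ.

Since $K-K\supset wB$, the body $K$ contains a translate of every segment of length $w$. By convexity and compactness, it contains a translate of $(w/\kappa)Z(h)$. Theorem 1 gives $\rho(h)\ge w/\kappa$. Approximation by inscribed polygons extends this to all closed curves.

The same formula for κ shows that $\kappa(h)\le\pi\lambda(h)$ for every closed curve. The upper bound follows by closing the curve of Theorem 4(i) with a segment. ∎

***Remark* 2.** For an equilateral triangle, $w=3r$, so the two leading constants are 3 and π. We do not determine the exact constant for total curvature. We do not know whether $\alpha\,\kappa_K(\alpha)\to\pi r$ in general.

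### 3.4. Lissajous Curve

Let $p\ge2$ be even, $q=p+1$ and $K=[-a,a]^2$. The closed curve used in [1] is

$$h_p(t)=(a\sin pt,\ a\sin qt),\qquad t\in\mathbb R/2\pi\mathbb Z .$$

***Proposition* 4.** We have $\lambda(h_p)=2q$ and

$$\rho(h_p)\le\frac{\pi a}{2\sqrt{p^2+q^2}} .$$

The ratio of the two sides of this inequality tends to 1 as $p\to\infty$.

**Proof.** The derivative of $u\cdot h_p$ is a nonzero trigonometric polynomial of degree at most $q$, so it has at most $2q$ zeros. The direction $u=(0,1)$ gives $2q$ laps.

The map $F(\xi,\eta)=(a\sin\xi,\ a\sin\eta)$ is $a$-Lipschitz from $\mathbb R^2$ onto $K$. Since $p$ and $q$ are coprime, the curve is the image under $F$ of the set $\{q\xi-p\eta\in2\pi\mathbb Z\}$. Apply the symmetries $\xi\mapsto\pi-\xi$ and $\eta\mapsto\pi-\eta$ of $F$. As $p$ is even and $q$ is odd, the full preimage of the curve is

$$\mathcal G=\{q\xi-p\eta\in\pi\mathbb Z\}\cup\{q\xi+p\eta\in\pi\mathbb Z\}.$$

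Each of these two families of lines has spacing $\Delta=\pi/\sqrt{p^2+q^2}$. Hence $\rho(h_p)\le a\Delta/2$.

The point $z=(\pi/(2q),0)$ is at distance exactly $\Delta/2$ from $\mathcal G$. Both $F(z)$ and a nearest point of the curve lie within $O(a/p)$ of the origin. In that region, the local inverse of $F$ has Lipschitz constant $(1+O(p^{-2}))/a$. Therefore

$$\operatorname{dist}(F(z),h_p)\ge(1-O(p^{-2}))\,a\Delta/2 .\qquad∎$$

## 4. Optimization of a Bivariate Holderian Function

Fix $k>0$ and $\beta\ge1$. Consider the functions $f$ on $K$ such that $|f(x)-f(y)|\le k|x-y|^{1/\beta}$. For a curve $h$ in $K$, the *reduction error* is $\max_Kf-\max(f\circ h)$.

***Theorem* 5.** Let $h$ be a curve in $K$ with finite lap number λ, and let $\varepsilon>0$.

(i) If the reduction error is at most ε for all such $f$, then

$$\lambda\ge r\,(k/\varepsilon)^\beta .$$

In particular, some linear objective has at least $\frac r2(k/\varepsilon)^\beta$ local maxima along $h$. The least lap number that guarantees the accuracy ε is $r(k/\varepsilon)^\beta+O_K(1)$. For a rectangle it is exactly $\lceil r(k/\varepsilon)^\beta\rceil$.

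(ii) Let $z$ be uniformly distributed in $K$, and let $f_z(x)=-k|x-z|^{1/\beta}$. The reduction error for $f_z$ exceeds ε with probability at least $|K_s|/|K|$, where $s=\lambda(\varepsilon/k)^\beta$.

**Proof.** The Hölder condition bounds the reduction error by $k\rho(h)^{1/\beta}$. Each $f_z$ satisfies this condition, and its reduction error is $k\operatorname{dist}(z,h)^{1/\beta}$.

So the accuracy ε is guaranteed exactly when $h$ is α-dense for $\alpha=(\varepsilon/k)^\beta$. Part (i) follows from Theorems 2, 3 and 4. Part (ii) is the area bound of Theorem 2. ∎

## 5. Numerical Comparison

We take $K=[-1,1]^2$ and the lap number $2p+2$ of the Lissajous curve. The table evaluates the density guaranteed in [1], the bound of Proposition 4, and the exact optimum of Theorem 3 over all curves with at most that lap number.

| $p$ | Guarantee of [1]: $\sin(\pi/p)$ | Same curve, Proposition 4 | Best curve: $1/(2p+2)$ |
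|---|---|---|---|
| 10 | 0.3090 | 0.1057 | 0.04545 |
| 100 | 0.03141 | 0.01105 | 0.004950 |
| 1000 | 0.003142 | 0.001110 | 0.0004995 |

As $p\to\infty$, a finer analysis of the same curve gains a factor $2\sqrt2$, and changing the curve gains a further factor $\pi/\sqrt2$. The total is $2\pi$. By Theorem 2, no continuous curve gains more without creating more laps.

## References

[1] Yahyaoui, A. and Ammar, H. (2017) Global Optimization of Multivariate Holderian Functions Using Overestimators. *Open Access Library Journal*, **4**, e3511.

[2] Ammar, H. and Cherruault, Y. (1993) Approximation of Several Variables Function by a One Variable Function and Application to Global Optimization. *Mathematical and Computer Modelling*, **18**, 17-21.

[3] Mora, G. and Cherruault, Y. (1997) Characterization and Generation of α-Dense Curves. *Computers & Mathematics with Applications*, **33**, 83-91.

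[4] Sergeyev, Y.D., Strongin, R.G. and Lera, D. (2013) *Introduction to Global Optimization Exploiting Space-Filling Curves*. Springer.

[5] Bang, T. (1951) A Solution of the "Plank Problem". *Proceedings of the American Mathematical Society*, **2**, 990-993.

[6] Balitskiy, A. (2020) A Multi-Plank Generalization of the Bang and Kadets Inequalities. arXiv:2003.06707.

[7] Glazyrin, A., Karasev, R. and Polyanskii, A. (2021) Covering by Planks and Avoiding Zeros of Polynomials. arXiv:2112.05382.

[8] Bakaev, E. and Polyanskii, A. (2026) Optimal Partial Plank Coverings. arXiv:2607.27483.

[9] Zajíček, L. (1979) On the Differentiation of Convex Functions in Finite and Infinite Dimensional Spaces. *Czechoslovak Mathematical Journal*, **29**, 340-348.

[10] Milnor, J.W. (1950) On the Total Curvature of Knots. *Annals of Mathematics*, **52**, 248-257.

[11] Kuiper, N.H. (1987) A New Knot Invariant. *Mathematische Annalen*, **278**, 193-209.

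[12] Tabachnikov, S. (1999) The Tale of a Geometric Inequality. MASS Colloquium Lecture, Pennsylvania State University.

[13] Lagarias, J.C. and Richardson, T.J. (1997) Convexity and the Average Curvature of Plane Curves. *Geometriae Dedicata*, **67**, 1-30.
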